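# Polynomially Conditioned ReLU Networks Are as Hard to Invert as Arbitrary Invertible Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible residual networks come with two guarantees: both the network and its inverse are Lipschitz, and the inverse can be computed quickly. We ask whether the first guarantee implies the second. For every fixed $\alpha>0$, we prove that approximately inverting a given ReLU network on $\mathbb R^d$, promised to have Lipschitz constant at most $d^\alpha$ in both directions, is polynomial-time equivalent to exactly inverting an arbitrary bijective ReLU network. Both problems are equivalent to Sink-of-Verifiable-Line. A polynomial-time inverter for these well-conditioned networks would therefore solve P-matrix linear complementarity problems and parity games. No such inverter exists if there are subexponentially secure indistinguishability obfuscation and injective one-way functions. The results concern networks of polynomial size and unrestricted depth, with all weights visible to the algorithm.

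## 1 Introduction

Behrmann et al. (2019) make a residual network invertible by requiring $\mathrm{Lip}(g)<1$ in each block $I+g$. This condition bounds the Lipschitz constants of the block and of its inverse. It also lets a fixed-point iteration recover the input, one block at a time. Later invertible architectures likewise pair stability with special structure from which a solver is derived.

It is natural to hope that this structure could be dropped. If $F$ and $F^{-1}$ have small Lipschitz constants, then $\|F(x)-y\|_2$ has a single local minimum, and its value estimates the distance to the solution. The preimage of a segment ending at $y$ is a short path to that solution. A solver relying on these facts alone would work for any stable architecture.

We show that polynomial stability bounds give no help in the worst case. Any bijective ReLU network, even one with exponential condition number, can be replaced in polynomial time by a larger, polynomially conditioned network. A rough preimage under the new network reveals the exact preimage under the old one. We also identify the complexity of both tasks with that of a known problem: finding the end of an exponentially long computation whose intermediate states can be verified.

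The main difficulty is to encode such a computation in a *bijection*. The standard hard fixed-point instances are far from injective. Coupling layers can restore injectivity, but exponentially many computation steps require a deep recursion, along which Lipschitz constants would normally multiply. Our construction makes them add.

## 2 The Complexity of Inverting Stable Networks

A *ReLU network* is a finite feed-forward network with ReLU activations and rational weights written in binary. We consider three promise problems.

- **Exact Inversion.** Given a bijective ReLU network $F:\mathbb R^d\to\mathbb R^d$ and a rational vector $y$, compute $F^{-1}(y)$.
- **Stable Inversion**, with a fixed exponent $\alpha>0$. The input is as above, and $\mathrm{Lip}(F)$, $\mathrm{Lip}(F^{-1})$ and $\|F(0)-y\|_2$ are at most $d^\alpha$ in the Euclidean norm. Find $x$ with $\|F(x)-y\|_2\le1$.
- **Sink-of-Verifiable-Line (SVL).** Given Boolean circuits $S,V$, a string $\ell_0$ and a number $M$ in binary, find $\ell_M$, where $\ell_j=S(\ell_{j-1})$. The promise is that, for $j\le M$, $V(j,\ell)=1$ exactly when $\ell=\ell_j$.

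We call the strings $\ell_j$ *labels*.

**Theorem 1 (Completeness of stable inversion).** *For every fixed $\alpha>0$, Stable Inversion, Exact Inversion and SVL are equivalent under deterministic polynomial-time reductions.*

The next section describes the reduction from SVL to Stable Inversion. Proofs are collected in Appendix A.

## 3 Encoding a Line in a Stable Network

Let $n$ bound the size of the SVL instance. Pad the labels to $n$ bits, and repeat the last label so that the line ends at index $2^n-1$.

We write $|\cdot|$ for the maximum norm and $[t]=\min(1,\max(0,t))$. The operation $\mathrm{clip}(w,t)$ truncates each coordinate of $w$ to $[-t,t]$. We call $t$ its *threshold*.

A *block* is an array with $J=nm$ columns, divided into groups $C_1,\dots,C_n$ of $m$ columns. The entries of a column are indexed by pairs $(u,e)\in\mathcal U\times\mathbb F_q$. Here $q\in(100n,200n]$ is prime. The dimension $m=\mathrm{poly}(n)$ and the polynomial-size multiset $\mathcal U\subset\mathbb R^m$ are specified in Lemmas 10 and 11. For $v\in\mathbb R^m$, let $Uv$ be the block with entries $\langle u,v\rangle$. It satisfies $|Uv|\le|v|$.

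For a sufficiently large polynomial $\lambda$ in $n$, put
$$\kappa=\lambda^{-2},\quad \delta=\lambda^{-4},\quad \gamma=\lambda^{-5},\quad \rho=\lambda^{-7},\quad A=100n\rho,\quad r=\lambda^{-10},\quad \epsilon=r^3 .$$

### 3.1 Making Room in a Block

A bijection has no spare memory, so we first create some. The *hole* is the set of blocks in which some column has at least half of its entries in $\frac12+\mathbb Z$. Let $\Delta(x)$ be the distance from $x$ to the hole.

Let $P$ be the odd increasing function with $P(t+1)=P(t)+1$ that has slope $\epsilon^2$ on $[-\frac12+\gamma,\frac12-\gamma]$ and is affine on $[\frac12-\gamma,\frac12+\gamma]$. We apply it entrywise. Away from the hole, $P$ gathers a majority of each column near the integers. A small common shift of that column can then be read back.

Call an interval $[s,t]$ *heavy* for column $c$ if more than half of the column's entries lie in $[s,t]+\mathbb Z$. Define the *gauge*
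$$\Gamma_c(x)=\min_{[s,t]\text{ heavy}}\max\{|s|,|t|,(t-s)/\epsilon\},\qquad \Gamma=\max_c\Gamma_c .$$
Where $\Gamma_c\le1/20$, define the *register*
$$\sigma_c(x)=\min\{t+\epsilon(t-s):[s,t]\subset[-\tfrac14,\tfrac14]\text{ heavy}\}.$$
The *read* is $R_c=\mathrm{clip}(\sigma_c,\kappa[2-40\Gamma_c])$, extended by zero. The *write* $x\oplus w$ adds $w_c$ to every entry of column $c$.

**Lemma 3 (Registers).**

*(a) The functions $\Gamma_c$ and $R_c$ are piecewise linear, $O(1/\epsilon)$-Lipschitz, and $1$-Lipschitz under writes. Where defined, $|\sigma_c|\le(1+\epsilon^2)\Gamma_c$. If $\Gamma_c(x)+|w_c|<1/20$, then $\sigma_c(x\oplus w)=\sigma_c(x)+w_c$. If $\Gamma_c\le\kappa/2$, then $R_c=\sigma_c$.*

*(b) Where $\Delta(x)>2\gamma$, we have $\Gamma(P(x))\le\epsilon$, and $\sigma\circ P$ is locally $2\epsilon/\gamma$-Lipschitz.*

### 3.2 Hiding the Hole

Encode $\ell_j$ by the polynomial $p_j(e)=\sum_{i=1}^n(\ell_j)_i\,e^i$ over $\mathbb F_q$, with values represented in $\{0,\dots,q-1\}$. Let $s_j$ be the block with entries $\delta p_j(e)/(2q)$. The *gate* with weight $\pi\in[0,1]$ is the contractive residual block
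$$Z_j^\pi(x)=x+\mathrm{clip}\big(s_j,\tfrac\delta2\min\{\pi,[2-\Delta(x)/\delta]\}\big).$$
Put $Q_j=P\circ Z_j^1$.

For each column $c$ and each $u$, take the length of the shortest arc of $\mathbb R/\mathbb Z$ containing at least half of the $q$ numbers $(x+s_j)_{c,u,e}$. Let $h_j(x)$ be the least of these lengths. Note that $h_j(x+Uv)=h_j(x)$.

**Lemma 4 (Reaching the hole reveals the label).** *If $h_j(x)>4\gamma$, then $\Delta(Z_j^1(x+Uv))>2\gamma$ for all $v$. From a rational $x$ with $h_j(x)\le6\gamma$, the label $\ell_j$ can be computed in polynomial time.*

The gate depends on a label that the network does not know. We therefore steer its input away from the hole, using a map that can fail only by revealing that label.

**Lemma 5 (Dodging the hole).** *For every $j$ and rational $0<\eta\le1/4$, there is a piecewise linear, $\lambda$-Lipschitz, polynomial-time map $v_{j,\eta}$ from blocks to $[-\eta,\eta]^m$ with the following property. From any rational $x$ with*
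$$\Delta(x+Uv_{j,\eta}(x))<\eta/\lambda,$$
*the label $\ell_j$ can be computed in polynomial time.*

The map $x\mapsto x+Uv_{j,\eta}(x)$ need not be injective. We implement it by writing $v_{j,\eta}(x)$ into another block and reading it back.

### 3.3 Locks

Number the nodes of a complete binary tree with $n$ levels by $1,\dots,2^n-1$ in post-order. An internal node $j$ has a first child $j'$ and a second child $j''=j-1$. A node at depth $i$, with the root at depth $1$, has *port* $C_1\cup\dots\cup C_{i-1}$.

To each node we attach a *lock* $G_j(\theta;\cdot)$, with parameter $\theta\in[0,1]$. The weights $\pi_l=[12\theta-2l]$, for $l=0,\dots,5$, turn on one after another. The lock is *ready* when $\pi_5=1$.

A leaf acts on one block by $P\circ Z_j^{\pi_3}$. An internal node acts on coordinates
$$X=(x,\;ra,\;r^2b,\;\omega).$$
Here $x,a,b$ are blocks. We call $x$ the *top block* and the rest the *workspace*. The first child acts on $(a,\omega/r)$ and the second on $(b,\omega/r^2)$. They share $\omega$, so the root uses only $2n-1$ blocks.

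**Algorithm 1: The lock $G_j(\theta;\cdot)$ at depth $i$.**

From the inputs, compute
$$\tau=3\min\{\pi_0,\max(1-\pi_5,[3-\Gamma(Q_j(x))/\rho])\},$$
$$\theta'=[\tau],\qquad \theta''=[\min\{\tau-2,\ \Gamma(Q_{j'}(a))/\rho-4\}],$$
$$\mu=\min\{\pi_2,\max(1-\pi_4,[h_j(x)/\gamma-4])\}.$$
Apply the second child with parameter $\theta''$, and then the first child with parameter $\theta'$. Then perform the steps below.

The following functions are evaluated at the current values of $x$ and $a$. The vector $w$ is restricted to the port.
$$\nu=\min\{\pi_1,[2-4\Gamma(x)/\rho]\},\qquad w=\mathrm{clip}(R(x),rA\nu),\qquad \tilde\Gamma_c=\Gamma_c(a\oplus w/r).$$

1. Put $\eta=1/4$ and $\mu''=\min\{\mu,[\Gamma(a)/\rho-6]\}$. Using the columns $C_i$ of $b$,
$$b\leftarrow b\oplus\kappa\,\mathrm{clip}(v_{j,\eta}(x),\eta\mu''),\qquad x\leftarrow x+U\,\mathrm{clip}(R(b)/\kappa,2\eta\mu'').$$
2. Repeat step 1 with $a$, $\mu$ and $\lambda^{-2}$ in place of $b$, $\mu''$ and $1/4$.
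3. $x\leftarrow Z_j^{\pi_3}(x)$.
4. $x\leftarrow P(x)$.
5. On the port,
$$x\leftarrow x\oplus\mathrm{clip}(rR(a),rA\nu),\qquad a\leftarrow a\oplus(-w/r).$$
6. On the port, with a separate threshold for each column $c$,
$$x\leftarrow x\oplus\mathrm{clip}\big(r^2R(b),\,r^2A\min\{\nu,[\tilde\Gamma_c/\rho-6]\}\big),$$
$$b\leftarrow b\oplus\Big(-r^{-2}\,\mathrm{clip}\big(R(x),\,r\min\{2A\nu,(1+\tfrac1n)(\tilde\Gamma_c-6\rho)_+\}\big)\Big).$$
7. $a\leftarrow P^{-1}(a)$ and $b\leftarrow P^{-1}(b)$.

The first child supplies memory for the dodge unless its input encodes its label. In that case it releases the workspace, and the second child takes over. If both fail, the input encodes $\ell_{j-1}$, from which $\ell_j$ follows in one step. Steps 5 and 6 pass unused registers upward with gain essentially one, in both the forward and the inverse direction.

Call one of steps 1, 2, 5, 6 *active* if one of its displayed thresholds is positive.

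**Lemma 6 (Only ready children are used).**

*(a) At $\theta=0$, a lock applies $P$ to its top block and fixes its workspace.*

*(b) Suppose $\pi_4=1$. If $\Gamma(Q_j(x))<\rho/2$, the top output has gauge below $\rho$. Otherwise no step is active and the top output is $Q_j(x)$. If the lock is ready and $\Gamma(Q_j(x))\ge3\rho$, it also fixes its workspace.*

*(c) If any step is active, then $\tau=3$, so the first child is ready. If step 1 or 6 is active, the first child's top output has gauge above $5\rho$, and the second child is ready.*

### 3.4 Stability and Size

**Theorem 7 (Lipschitz constants of locks).** *Each $G_j(\theta;\cdot)$ is a bijection. The lock and its inverse are $\mathrm{poly}(n)$-Lipschitz, jointly with $\theta$.*

Let $\tilde G$ be the root lock followed by $P^{-1}$ on its top block. Let $L=\mathrm{poly}(n)$ bound both of its Lipschitz constants, and set
$$F(X)=\tilde G\big([2-|X|/(2L^2)];X\big).\tag{1}$$
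This definition involves every label on the line. Nevertheless, only polynomially many labels matter near any one input, and they can be computed from that input.

**Theorem 8 (Exact ReLU representation).** *A ReLU network equal to $F$ everywhere can be constructed from the SVL instance in polynomial time.*

## 4 Related Work

### 4.1 Invertible Architectures

Coupling layers (Dinh et al., 2014), contractive residual blocks (Behrmann et al., 2019) and implicit flows (Lu et al., 2021) are inverted by using their internal structure. Behrmann et al. (2021) study failures of inversion caused by large Lipschitz constants. The obstacle in Theorem 1 persists when those constants are polynomially bounded.

Bartlett et al. (2018) factor smooth bi-Lipschitz maps into near-identity maps. Zhang et al. (2020) study the expressivity of invertible ResNets with added dimensions. Neither result converts a given network efficiently into contractive blocks. Inverting general ReLU generators is NP-hard (Lei et al., 2019), but those instances are not promised to be bijective.

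### 4.2 Total Search Problems

SVL goes back to Abbott et al. (2004). Bitansky et al. (2015) used it to derive the hardness of Nash equilibria from obfuscation, and Hubáček and Yogev (2017) extended this to continuous local search. Fearnley et al. (2020) classify related problems with unique solutions, including P-matrix complementarity.

Lemma 5 uses the hard Lipschitz maps of Hirsch et al. (1989), in the form given by Rubinstein (2018). The median argument in Theorem 8 follows Fearnley et al. (2021). The reduction to SVL uses classical piecewise linear path following (Eaves and Scarf, 1976).

### 4.3 Reversible Computation and Decoding

Sharing a workspace between two recursive calls is familiar from reversible simulation (Bennett, 1989). Computing in memory with arbitrary initial content is the theme of catalytic computation (Buhrman et al., 2014). We also use list decoding (Sudan, 1997) and decoding by $\ell_1$ regression (Candès and Tao, 2005).

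## 5 Other Applications

**Corollary 9 (Consequences of a general solver).** *Fix $\alpha>0$.*

*(a) A polynomial-time algorithm for Stable Inversion would solve P-matrix linear complementarity problems, and discounted, mean-payoff and parity games, in polynomial time.*

*(b) Assume subexponentially secure indistinguishability obfuscation and injective one-way functions. Then Stable Inversion has no randomized polynomial-time algorithm.*

*(c) Under the same assumptions, no polynomial-time algorithm converts every network satisfying the Lipschitz promise of Stable Inversion into a ReLU residual network with all $\mathrm{Lip}(g_t)\le1-1/\mathrm{poly}(d)$ and uniform Euclidean error at most $1/2$.*

## 6 Conclusions

Up to polynomial-time reductions, polynomial Lipschitz bounds in both directions do not make a ReLU network easier to invert. Under the assumptions of Corollary 9, a decomposition into contractive blocks carries information that cannot be recovered efficiently from a stable network's weights.

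The result has limits. The networks are deep, their internal weights can be large, and the polynomials have high degree. The bound $d^\alpha$ comes from padding a polynomial bound. We do not prove completeness at constant condition number or constant depth, and we make no claim about networks produced by training.

## A Additional Lemmas and Proofs

**Proof (Lemma 3).** The claims about $\Gamma_c$ follow by enlarging or translating a heavy interval.

Let $[s_0,t_0]\subset[-\frac14,\frac14]$ be heavy, and let $[s,t]$ attain $\sigma_c$. Two majorities intersect, so $t\ge s_0$. Optimality gives
$$s_0\le t\le\sigma_c\le t_0+\epsilon(t_0-s_0),\qquad t-s\le(1+1/\epsilon)(t_0-s_0).\tag{2}$$
Take $[s_0,t_0]$ to attain $\Gamma_c$. Then the minimizer lies in $[-3\Gamma_c,2\Gamma_c]$, strictly inside the allowed window. Hence $\sigma_c$ is piecewise linear, locally $(1+2\epsilon)$-Lipschitz, and equivariant under small writes. This gives (a).

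For (b), the interval $\epsilon^2[-\frac12+2\gamma,\frac12-2\gamma]$ is heavy for every column of $P(x)$. So $\Gamma\le\epsilon$. By (2) and $\epsilon<\gamma$, the endpoint $t$ comes from an entry at which $P$ has slope $\epsilon^2$. The endpoint $s$ has coefficient $\epsilon$, and $P$ has slope at most $1/\gamma$. The derivative is therefore at most $(1+\epsilon)\epsilon^2+\epsilon/\gamma\le2\epsilon/\gamma$. ∎

**Proof (Lemma 4).** Put $x'=x+Uv$. If $\Delta(x')>\delta$, the gate leaves distance at least $\delta/2$. Otherwise it outputs $x'+s_j$. If half of a column of this block were within $2\gamma$ of half-integers, the same would hold for half of the entries with some fixed $u$. That would give $h_j(x)\le4\gamma$.

Now suppose $h_j(x)\le6\gamma<\delta/(4q)$. Try all $c,u,e_0$, and round each $x_{c,u,e_0}-x_{c,u,e}$, reduced modulo $1$, to a multiple of $\delta/(2q)$. For some choice, the resulting word agrees with $p_j(e)-p_j(e_0)$ in at least $q/2$ places. Since $q>100n$, Sudan's algorithm lists all polynomials of degree at most $n$ with this agreement in polynomial time. The verifier identifies the label. ∎

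**Lemma 10 (Known fixed-point instances).** *There are an absolute constant $C\ge1$ and $m=\mathrm{poly}(n)$ with the following property. For each $j$, one can efficiently construct a $C$-Lipschitz map $\phi_j:\mathbb R^m\to[0,1]^m$, evaluable to any accuracy in polynomial time, such that any rational $z$ with $|\phi_j(z)-z|\le2/C$ efficiently yields $\ell_j$.*

*Proof.* SVL, with the line cut at $j$, reduces to End-of-the-Line (Abbott et al., 2004; Bitansky et al., 2015). Rubinstein (2018) reduces that problem to finding a constant-accuracy fixed point of an $O(1)$-Lipschitz self-map of the cube, both in the maximum norm. Precompose this map with the projection onto the cube. ∎

**Lemma 11 (A spread-out code).** *Let $\beta=1/6400$. One can efficiently construct $\mathcal U$, with $\|u\|_1\le1$ for all its members, such that the following holds. If a column has $p$ entries, and $I,K$ are sets of entries with $|I|\ge p/2$ and $|K|\le\beta p$, then*
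$$\sum_{i\in I}|(Uv)_i|-\sum_{i\in K}|(Uv)_i|\ge\frac{p\,|v|}{1600m}.$$

*Proof.* Take a polynomial-size 4-wise independent family of sign vectors (Alon et al., 1986). Let $\mathcal U$ consist of the sums of all ordered $400$-tuples from it, divided by $400m$.

For uniform $u$, the variable $Y=20m\langle u,v\rangle/\|v\|_2$ is a normalized sum of $400$ independent variables with variance $1$ and fourth moment at most $3$. The Berry–Esseen theorem gives $\Pr(|Y|\le0.1)\le1/4$. Thus $\sum_I|Y|\ge p/40$. By Cauchy–Schwarz, $\sum_K|Y|\le p/80$. ∎

We also need an interpolation rule. For a function $\psi:\xi\mathbb Z^N\to[-\eta,\eta]$, put $z^k=z/\xi+\frac{k}{N+1}\mathbf 1$ and
$$\bar\psi(z)=\max_{0\le k\le N}\min\Big\{\psi(\xi\lfloor z^k\rfloor),\ \eta\big(6(N+1)\min_i\mathrm{dist}(z^k_i,\mathbb Z)-2\big)\Big\}.\tag{3}$$
This is continuous, piecewise linear and $6(N+1)\eta/\xi$-Lipschitz. For some $k$, the second argument of the minimum is at least $\eta$. So $\bar\psi(z)$ lies between values of $\psi$ at grid points within $\xi$ of $z$. We apply (3) coordinatewise to vector-valued functions.

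**Proof (Lemma 5).** Call an evaluation of $\phi_j$ at $z$ *revealing* if $|\phi_j(z)-z|\le1/C$. All maps below are defined everywhere. The distance bounds assume that no evaluation is revealing.

*Avoiding a list.* Given $z_1,\dots,z_J\in\mathbb R^m$, we construct a vector of norm at most $\eta$ at distance at least $\eta/\mathrm{poly}(J)$ from every $z_l$.

Suppose fewer than $2k$ points lie at distance less than $\eta$ from the current vector, which we translate to $0$. Let $\zeta_i$ be the $k$-th smallest of the numbers
$$z_{l,i}+4(|z_l|-\eta/2)_+,\qquad l=1,\dots,J.$$
Move to $v=\frac\eta4\phi_j(4\zeta/\eta)$.

Suppose $k$ points lay at distance less than $\eta/(4C)$ from $v$. They receive no penalty, and at most $k-1$ of the other numbers are below $\eta$. So each $\zeta_i$ lies within the range of these $k$ points. This gives $|\zeta-v|\le\eta/(4C)$, a revealing evaluation.

We can therefore replace $(k,\eta)$ by $(k/2,\eta/(4C))$. Start with the largest power of two $k\le J$, and stop after the round with $k=1$. There are $O(\log J)$ rounds, each $O(1)$-Lipschitz. The result is thus $\mathrm{poly}(J)$-Lipschitz in the list.

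*Lowering the fraction of half-integers.* Define $\Delta_t$ like $\Delta$, with fraction $t$ in place of $1/2$. It is infinite for $t>1$. Suppose $t\ge1/2$ and $\Delta_{t+\beta}(x)\ge\eta$. Let $\xi=\eta/\mathrm{poly}(n)$ be sufficiently small.

For a column on the grid of mesh $\xi$, let $E$ be the set of entries within $\eta/2$ of half-integers, and let $d_i$ be their signed offsets. Let $\psi$ be a minimizer of $\sum_{i\in E}|d_i+(Uv)_i|$ over $|v|\le\eta$, found by linear programming. For each column $x_c$, put $z_c=\bar\psi(x_c)$.

Suppose $|v|\le\eta/4$, and a set $I$ of at least $tp$ entries in column $c$ of $x+Uv$ lies within $\xi$ of half-integers. At every grid point within $\xi$ of $x_c$, we have $I\subset E$ and $|E\setminus I|\le\beta p$. Optimality gives
$$\sum_{I}|(U(\psi-v))_i|-\sum_{E\setminus I}|(U(\psi-v))_i|\le4\xi p .$$
By Lemma 11 and (3), $|z_c-v|\le6400m\xi$.

Choose $v$ of norm at most $\eta/4$ that avoids the list $(z_c)$. For small enough $\xi$, it follows that $\Delta_t(x+Uv)\ge\xi$.

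*Conclusion.* Repeat for $t=1,1-\beta,\dots,1/2$, each time replacing $\eta$ by $\xi$. The number of repetitions is constant. The total displacement $v^*(x)$ has norm at most $\eta$, is $\mathrm{poly}(n)$-Lipschitz, and achieves distance $\eta/\mathrm{poly}(n)$ from the hole.

Finally, apply (3) to rounded values of $v^*$, on a grid fine enough to lose at most half of this distance. This defines $v_{j,\eta}$. If it fails at $x$, recomputing $v^*(x)$ to sufficient accuracy finds a point satisfying the condition of Lemma 10. ∎

**Proof (Lemma 6).** We use induction on the height. Part (a) is immediate.

For (b), suppose first that $h_j(x)>4\gamma$. By Lemmas 3 and 4, both $Q_j(x)$ and the result of step 4 have gauge at most $\epsilon$. If instead $h_j(x)\le4\gamma$, then $\mu=0$ and step 4 gives $Q_j(x)$. Steps 5 and 6 change the gauge by at most $2rA<\rho/2$, and are inactive when it is at least $\rho/2$. In the last case of (b), $\tau=0$, so (a) applies to both children.

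For (c), activity implies $\pi_0=1$. If $\pi_5=0$, then $\tau=3$. Otherwise (b) gives $\Gamma(Q_j(x))<\rho/2$, and again $\tau=3$.

On the port, $\tilde\Gamma_c$ equals the gauge of the first child's output before step 6, and changes by at most $rA<\rho$ during that step. So activity of step 1 or 6 forces that output to have gauge above $5\rho$. By (b), the output is $Q_{j'}$ of the input. Hence $\theta''=1$. ∎

**Proof (Theorem 7).** Throughout, $\Lambda$ denotes a polynomial in $n$ that is independent of the height and may grow from line to line.

Each of steps 1–7 is a bijection that is $\Lambda$-Lipschitz in both directions, jointly with $\theta$:

- The writes into $a$ and $b$ are shears.
- The moves of $x$ in steps 1 and 2 preserve $h_j$, hence their own thresholds.
- The gate has residual Lipschitz constant at most $1/2$.
- The updates of $x$ in steps 5 and 6 have residual Lipschitz constant $O(nr)$ on each affine space $x\oplus\mathbb R^J$.

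Each child's parameter depends only on $\theta$ and on blocks that the child does not modify. So all locks are bijections.

By Lemma 6, only one child interacts with $\omega$. If $\theta''=0$, the second child just applies $P$ to $b$. If $\theta''>0$, the first just applies $Q_{j'}$ to $a$.

All maps are piecewise linear. It suffices to bound differentials on open cells where every intermediate quantity is affine and every comparison has a fixed outcome. These bounds pass to the faces of the cells. Unless stated otherwise, sizes are measured in the coordinates $X$.

**Forward direction.** Choose a polynomial $\Lambda_0\ge1$ with
$$|d\theta'|,|d\theta''|\le\max\{36|d\theta|,\Lambda_0|dX|\}.$$
Consider variations with $|dX|\le1$ and $|d\theta|\le\Lambda_0$. In their own coordinates, the children receive at most $1/r$ and $1/r^2$ times such a variation. Their bounds therefore hold unchanged in the parent's coordinates.

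Let $f_t$ bound $|d\sigma_c|$ on the port of the top output, over ready locks of height at most $t$ whose top output has gauge at most $\rho$. For leaves, $f_1\le\Lambda$.

Active steps use only ready children. If a ready child's output has gauge above $\rho$, it is $Q$ of its input and varies by at most $\Lambda$. Otherwise its gauges enter only through locally constant cutoffs, and the parent sees it only through the registers of its port. So, for every $\theta$, the top output and all writes vary by at most $\Lambda(1+f_{t-1})$. A bound of the same form holds for the outputs $a,b$. By induction, every output varies by at most $\Lambda(1+f_n)$.

To bound $f_t$, let the parent be ready. If $\mu=0$, the result of step 4 varies by at most $\Lambda$. If $\mu>0$, the result of step 3 varies by at most
$$O(\lambda^3r^{-2})f_{t-1}+\Lambda .$$
Lemmas 3(b) and 4 then bound the variation of its registers after step 4 by
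$$O(\lambda^8r)f_{t-1}+\Lambda\le f_{t-1}/n+\Lambda .$$
In this case $\nu=1$ throughout steps 5 and 6.

Step 5 adds at most $f_{t-1}+\Lambda$. If step 6 is active, it adds at most $f_{t-1}+\Lambda$, but by Lemma 6(c) step 5 then adds only $\Lambda$. Hence
$$f_t\le(1+1/n)f_{t-1}+\Lambda,$$
and $f_n$ is polynomial.

**Inverse direction.** For locks of height at most $t$, let $H_t,T_t,B_t$ bound the input variation caused by the following unit variations, with everything else held fixed:

- $H_t$: a write on the port of the top output of a ready lock;
- $T_t$: a change of $\theta$;
- $B_t$: an arbitrary change of the top output.

For leaves these are at most $\Lambda$. In all three cases, undoing steps 1–7 changes the children's outputs only by writes on their ports. By Lemma 6(c), only ready children receive such writes. Also, when $\theta''>0$, the gauge in its definition is the gauge of the first child's output.

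*Bounding $H_t$.* If no step is active, the children's outputs are fixed. Since the gauge is $1$-Lipschitz under writes, $|d\tau|\le3/\rho$. The input thus varies by at most $\Lambda+3rT_{t-1}/\rho$.

Otherwise $\tau=3$. Undoing step 6 gives the second child a write of size at most $1+1/n$, and leaves a write of size at most $3$ on $x$. Undoing step 5 gives the first child a write of size at most $1$ if step 6 is inactive. If step 6 is active, this write has size at most $3$, but the first child just applies $Q_{j'}$ and contributes only $\Lambda$.

If $\mu=0$, there are no further writes. If both children's outputs have gauge at least $A/2$, both just apply their maps $Q$, and the whole input varies by at most $\Lambda$.

In the remaining case, we claim that the result of step 4 does not vary. It has gauge at most $\epsilon$, so $\nu=1$ and the port columns can be treated separately. Let $\Gamma_c(a)$ refer to the first child's output.

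- If $\Gamma_c(a)<A/2$, neither clip in step 5 saturates. Undoing the write transfers the column's variation to $a$. Undoing the read then removes exactly that variation from $x$.
- If $\Gamma_c(a)\ge A/2$, the second child's output has gauge below $A/2$. So the read in step 6 does not saturate. The register of $x$ has size at most $2r^3+r^2A+r\min\{A,(1+\epsilon^2)\Gamma_c(a)\}$. Moreover,
$$(1+1/n)(\tilde\Gamma_c-6\rho)\ge(1+1/n)(\Gamma_c(a)-7\rho)\ge\Gamma_c(a)+30\rho,$$
so the write does not saturate either. Undoing step 6 removes the column's variation, and undoing step 5 introduces none.

This proves the claim. Undoing steps 4, 3 and 2 now causes no variation. Step 1 varies only through $|d\mu''|\le3/(r\rho)$. It causes a write of size $O(r\lambda^6)\le1$ on the columns $C_i$, which are disjoint from the parent's port. Finally, $|d\theta''|\le3/(r\rho)$, and the second child has scale $r^2$. Altogether,
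$$H_t\le\Lambda+(1+1/n)H_{t-1}+T_{t-1}/n.\tag{4}$$

*Bounding $T_t$.* At most one weight $\pi_l$ varies on a cell.

- For $l=0,5$, steps 1–7 do not vary. There are no writes, and $|d\tau|\le36$.
- For $l=1$, we have $\tau=3$ and $\mu=0$. The writes have size $O(rA)$, and $|d\theta''|=O(n)$.
- For $l=2,3,4$, we have $\tau=3$, and the result of step 3 is fixed. Undoing steps 3, 2, 1 changes $x,a,b$, each in its own units, and $\theta''$ by $O(\lambda^7)$. The writes therefore have size $O(r\lambda^7)$.

Consequently,
$$T_t\le\Lambda+\tfrac12H_{t-1}+\tfrac12T_{t-1}.\tag{5}$$

By (4) and (5), $\max(H_t,T_t)\le e^2n\Lambda$. It follows that $B_t\le\Lambda(1+H_{t-1}+T_{t-1})$ is polynomial as well.

For a general output variation, the part in $\omega$ reaches a single child unchanged. The inverse Lipschitz constant therefore grows by at most $\Lambda(1+H_{t-1}+T_{t-1}+B_{t-1})$ per level. It is polynomial. ∎

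**Proof (Theorem 8).** *Finding the labels.* We evaluate a lock at a rational point, given the label preceding its subtree. At the root this is $\ell_0$. We show that all labels needed within distance $2^{-\mathrm{poly}(n)}$ are found. Intermediate quantities are $2^{\mathrm{poly}(n)}$-Lipschitz, and each test below has an inverse-polynomial margin.

At a leaf, one successor step gives its label. At an internal node, try to decode $\ell_j$ from $x$ and $\ell_{j'}$ from $a$, using Lemma 4. If the first attempt fails, then $h_j(x)>6\gamma$, and the ramps involving $h_j$ and $Q_j$ equal $1$ nearby. If the second fails, $\theta''=0$ nearby.

If $\tau>3/2$ and $\Gamma(Q_{j'}(a))>3.5\rho$, the first child just applies $Q_{j'}$ nearby. We know $\ell_{j'}$ and recurse into the second child. Otherwise $\theta''=0$ nearby, and we recurse into the first. There is only one recursive call.

Next compute steps 1 and 2. If $12\theta<5.5$, or if the result has $\Delta>3\delta$, the gate is the identity nearby. Suppose neither holds and $\ell_j$ is still unknown. Then $\mu=1$ and $\tau=3$. Consider the gauges of the children's outputs.

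- If $\Gamma(a)\le7\rho$, step 2 performs its dodge with error at most $14\rho/\kappa$. Since $3\delta+14\rho/\kappa<\lambda^{-3}$, Lemma 5 yields $\ell_j$.
- If $\Gamma(a)>7\rho\ge\Gamma(b)$, the same applies to step 1. Step 2 moves its result by at most $2\lambda^{-2}$, and $3\delta+14\rho/\kappa+2\lambda^{-2}<1/(4\lambda)$.
- Otherwise the second child is ready and $\Gamma(b)>7\rho$. By Lemmas 3, 4 and 6, its input has $h_{j''}\le4\gamma$. This yields $\ell_{j-1}$, and hence $\ell_j$.

*A local formula.* Near the rational point, $F$ is now a polynomial-size expression in additions, minima, maxima and multiplications by fixed rationals. The expression uses the following Boolean advice: the recursion path, the labels found, the integer parts needed for periodic functions, the entries in the window defining $\sigma$, and the grid values in (3).

Indeed, $\Delta,\Gamma,\sigma$ and $h_j$ are computed by sorting suitably shifted entries. Entries near the window's boundary do not affect $\sigma$, by (2). Near a rounding boundary in (3), the grid value does not affect its minimum. Selection among bounded numbers by advice bits can be done with ReLUs.

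Thus there are a polynomial-size ReLU network $\mathcal N$, a polynomial-time algorithm $\mathcal A$ and $k=\mathrm{poly}(n)$ such that
$$F(X)=\mathcal N(X,\mathcal A(\tilde X))$$
whenever $|X|\le4L^2$, $\tilde X\in2^{-k}\mathbb Z^d$ and $|X-\tilde X|\le2^{-k}$.

*Removing the rounding.* Successive ramp comparisons compute the bits of $\lfloor2^kX+\frac{l}{2d+1}\mathbf 1\rfloor$ exactly, unless some coordinate is at distance less than $1/(4d+2)$ from an integer. Each coordinate spoils at most one of the shifts $l=0,\dots,2d$.

For each shift, simulate $\mathcal A$ by ReLU gates and apply $\mathcal N$. At least $d+1$ of the $2d+1$ results equal $F(X)$, so their coordinatewise median does too.

By Lemma 6(a), $F(X)=X$ for $|X|\ge4L^2$. The formula $X+(F-I)(\mathrm{clip}(X,4L^2))$ extends the network to all inputs. ∎

**Proof (Theorem 1).** Stable Inversion reduces trivially to Exact Inversion.

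*SVL reduces to Stable Inversion.* The map (1) satisfies
$$\frac{|X-X'|}{2L}\le|F(X)-F(X')|\le2L|X-X'|.$$
Its image is closed, and it is open by invariance of domain, so $F$ is bijective. Since $\tilde G(0;\cdot)=I$, we also have $|F(X)-X|\le L$.

Let $y$ have entries $1/2$ in the top block and $0$ elsewhere. If $|F(X)-y|\le\gamma/4$, then $|X|\le L+1$, so the root lock is ready. Its top output has gauge at least $1/4$. By Lemmas 3, 4 and 6, its input satisfies $h_{2^n-1}(x)\le4\gamma$ and reveals the last label.

Rescale the domain and the range by $4/\gamma$. The Euclidean Lipschitz constants and the initial residual are polynomial in $n$. Append identity coordinates until all three are at most $d^\alpha$. Theorem 8 supplies the network.

*Exact Inversion reduces to SVL.* Assume $F(0)=0$. Let $\mathcal H$ consist of the zero hyperplanes of all nonconstant preactivations under all activation patterns. On each open cell of $\mathcal H$, $F$ is an invertible affine map with coefficients of polynomial bit size. Hence $F$ and $F^{-1}$ are $2^{\mathrm{poly}}$-Lipschitz.

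Put $x_0=(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$, with $\varepsilon=2^{-\mathrm{poly}}$ sufficiently small. This point has distance at least $2^{-\mathrm{poly}}$ from every hyperplane of a prescribed polynomial bit size. Consider the path
$$x(t)=F^{-1}(F(x_0)+ty),\qquad 0\le t\le1.$$

For some $\xi=2^{-\mathrm{poly}}$, no $x(t)$ is within $\xi$ of two members of $\mathcal H$. Otherwise it would be within $2^{\mathrm{poly}}\xi$ of their codimension-two intersection $E$. Let $F_0,F_1$ be affine pieces of $F$ at $x_0$ and $x(t)$. Then $x_0$ would be within $2^{\mathrm{poly}}\xi$ of $F_0^{-1}(F_1(E)+\mathbb Ry)$. This set lies in a hyperplane whose bit size is polynomial and independent of $\varepsilon$, a contradiction.

Use the labels $(j,x(j/M))$, in lowest terms, with $M=2^{\mathrm{poly}}$ so large that consecutive points are within $\xi/(4d)$. They have polynomial length, and evaluating $F$ verifies them.

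To find the successor of a point $x$, compute the affine maps given by the activation patterns at $x$ and at $x\pm\frac\xi2e_i$. At most one hyperplane is nearby. If it lies within one step of $x$, some pair of these probes lies strictly on opposite sides of it. So one of the maps is valid at the next point. Solve the nonsingular linear systems and keep the solution that verifies.

The last point is within $2^{\mathrm{poly}}\varepsilon$ of $F^{-1}(y)$, whose bit size is bounded independently of $\varepsilon$. For small enough $\varepsilon$, continued fractions recover it exactly. ∎

**Proof (Corollary 9).** (a) For a P-matrix $M$, the residual block $F(x)=x+(M-I)\,\mathrm{ReLU}(x)$ is bijective (Samelson et al., 1958). A solution of $F(x)=-z$ gives $Mx_++z=x_-$, which solves the complementarity problem. Discounted games reduce to this problem (Jurdziński and Savani, 2008). Mean-payoff games reduce to discounted games (Zwick and Paterson, 1996), and parity games reduce to mean-payoff games (Jurdziński, 1998).

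(b) Under these assumptions, SVL has no randomized polynomial-time algorithm (Bitansky et al., 2015).

(c) Such a residual network can be inverted to residual $1/2$ in polynomial time, by fixed-point iteration with polynomially many bits (Behrmann et al., 2019). This would solve Stable Inversion, contradicting (b). ∎
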